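\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Reg}{\mathrm{Reg}^*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\title{A Short Proof of Optimal Event Complexity\\ with Strategic Forecasters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forecasters who compete for a single prize may gain by misreporting their beliefs.
Frongillo, Gomez, Thilagar, and Waggoner showed that Multiplicative Weights nevertheless keeps undominated reports close to the truth, and picks an $\epsilon$-optimal forecaster out of $n$ from $O(\log(n)/\epsilon^2)$ events.
We give a one-page proof of their theorem, with better constants.
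It consists of checking the sign of one derivative and computing one expectation, and it uses neither concavity nor a tail inequality.
The argument also removes the third-derivative hypothesis from their truthfulness and no-regret theorems for general regularizers.
\end{abstract}

\section{Introduction}

A forecasting competition collects predictions about a list of events and, once the outcomes are known, names a winner.
If the top score always wins, contestants have reason to distort their predictions~\cite{lichtendahl}.
Witkowski et al.~\cite{witkowski} designed a truthful alternative, but it needs on the order of $n\log n$ events to find a good forecaster among $n$~\cite{fgtw}.

Frongillo, Gomez, Thilagar, and Waggoner~\cite{fgtw} showed that logarithmically many events suffice if small misreports are tolerated.
Their main result~\cite[Theorem~4]{fgtw} concerns Multiplicative Weights with parameter $\eta\le\epsilon/40$.
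It says that undominated reports exist and lie within $4\eta$ of the forecaster's beliefs, and that with $m\ge 5\log(2n/\delta)/(\eta\epsilon)$ events the winner is $\epsilon$-optimal with probability at least $1-\delta$.

Their proof has two stages.
For incentives, they bound the third derivative of a convex conjugate, deduce that utility is strictly concave in each report, and then estimate the location of its maximizer from the first-order condition.
For accuracy, they combine a Hoeffding bound on the scores with a second tail bound on the draw of the winner.
The only other proof we know, the extension to correlated events by Frongillo, Lladser, Thilagar, and Waggoner~\cite{fltw}, follows the same plan and imports both the concavity lemma and the second tail bound.

We shorten both stages.
First, to show that a report is dominated, one only needs a direction in which utility rises.
A one-line inequality shows that moving toward the belief is such a direction whenever the report is more than $2\eta$ away (\S~\ref{sec:truthful}).
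Concavity, higher derivatives, and the analysis of the maximizer all drop out.
Second, a forecaster's chance of winning is at most the exponential of a sum of independent variables, so we can simply take its expectation (\S~\ref{sec:upper}).
This replaces both tail bounds.
Together, \S~\ref{sec:truthful} and \S~\ref{sec:upper} prove the full theorem from the definitions.
The remaining material is separate from that proof: a direct argument for the matching lower bound (\S~\ref{sec:lower}), and the consequence for online learning (\S~\ref{sec:online}).

Several ingredients come from earlier work.
The idea of isolating one event, the formula for the first derivative, and Condition~\ref{cond:slope} below are all in~\cite{fgtw}.
Appendix~C of that paper also argues from the sign of a derivative, for a different mechanism based on Laplace noise, but differentiates a second time to show that utility has a single peak.
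Monroe et al.~\cite{monroe} avoid concavity in two-player competitions by approximating utility with an affine function; their bound takes a square root of the relative error, which here would give order $\sqrt\eta$ in place of $\eta$.
Bounding a selection probability by the exponential of a score gap is standard for the exponential mechanism~\cite{mcsherry} and appears in~\cite[Lemma~6]{fgtw}.
Averaging such an exponential is Chernoff's calculation~\cite{chernoff}, familiar also from the study of Gibbs posteriors~\cite{zhang}.

\section{Model and Preliminaries}

We use the model of~\cite{fgtw}.
Each of $n\ge2$ forecasters predicts the outcomes $\vec y\in\{0,1\}^m$ of $m$ events.
For $v\in[0,1]^m$, the notation $\vec y\sim v$ means that the $y_t$ are independent with $\Pr[y_t=1]=v_t$.
In reality $\vec y\sim\vec\theta$, while forecaster $i$ believes that $\vec y\sim p_i$ and submits a report $r_i\in[0,1]^m$.
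We collect the reports in a matrix $R$, and write $R_{-i}$ for the rows other than $r_i$.

\subsection{Mechanisms and truthfulness}

A mechanism draws the winner from a distribution $M(R,\vec y)$ in the probability simplex $\Delta_n$.
The utility of forecaster $i$ is her subjective chance of winning, $\E_{\vec y\sim p_i}M(R,\vec y)_i$.
One report \emph{strictly dominates} another if it gives her strictly higher utility against every $R_{-i}$.
A report is \emph{undominated} if no report strictly dominates it.

\begin{definition}
A mechanism is \textbf{$\gamma$-approximately truthful} if, whatever her belief $p_i$, each forecaster $i$ has an undominated report, and each of her undominated reports satisfies $\|r_i-p_i\|_\infty\le\gamma$.
\end{definition}

\subsection{Accuracy and the quadratic score}

Forecasters are ranked by their beliefs.
The \emph{accuracy} of $i$ is $a_i=1-\frac1m\sum_t(p_{it}-\theta_t)^2$, and she is \emph{$\epsilon$-optimal} if $a_i\ge\max_j a_j-\epsilon$.
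Throughout, $\epsilon,\delta\in(0,1]$.

\begin{definition}
A mechanism is \textbf{$(\epsilon,\delta)$-accurate} with $m$ events if, for all beliefs, all $\vec\theta$, and all undominated reports, the winner is $\epsilon$-optimal with probability at least $1-\delta$.
The probability is over $\vec y\sim\vec\theta$ and the draw of the winner.
The least such $m$ is the \textbf{event complexity} $m^*$.
\end{definition}

Reports are graded by the quadratic score $S(r,y)=1-(y-r)^2\in[0,1]$, and $q_i=\sum_t S(r_{it},y_t)$ denotes the total score of forecaster $i$.
Expanding the square gives
\begin{equation}\label{eq:score}
\E_{y\sim\theta}S(r,y)=1-\theta(1-\theta)-(r-\theta)^2 .
\end{equation}

\section{Approximate Truthfulness from One Derivative}\label{sec:truthful}

For $\eta>0$ and a differentiable map $F:\reals^n\to\Delta_n$, let $M_{F,\eta}(R,\vec y)=F(\eta q)$.
\emph{Multiplicative Weights}, written $M^*_\eta$, is the case $F_i(x)=e^{x_i}/\sum_j e^{x_j}$.

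The slope $w_i=\partial F_i/\partial x_i$ measures how much extra score is worth to forecaster $i$.
If it were a positive constant, she would maximize her expected score and report truthfully.
We ask only that it vary slowly.

\begin{condition}\label{cond:slope}
There is a $\beta>0$ such that $w_i(x')\ge e^{-\beta\|x-x'\|_\infty}\,w_i(x)>0$ for all $i$ and all $x,x'\in\reals^n$.
\end{condition}

\begin{lemma}\label{lem:mw}
Multiplicative Weights satisfies Condition~\ref{cond:slope} with $\beta=2$.
\end{lemma}
\begin{proof}
Let $z=\sum_{j\ne i}e^{x_j-x_i}>0$.
Then $F_i=1/(1+z)$ and $w_i=z/(1+z)^2$, so $1/w_i=z+2+1/z$.
Moving each coordinate of $x$ by at most $h$ multiplies each of these three terms by at most $e^{2h}$.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{lem:sign}
Let $F$ satisfy Condition~\ref{cond:slope}.
Hold fixed every report except $r_{it}$ and every outcome except $y_t$.
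Let $u(r)$ be the probability that $M_{F,\eta}$ selects $i$ when $r_{it}=r$ and $y_t\sim p:=p_{it}$.
Then $u'(r)<0$ if $r>p+\beta\eta$, and $u'(r)>0$ if $r<p-\beta\eta$.
\end{lemma}
\begin{proof}
Fix $r$, and let $w^0,w^1>0$ be the values of $w_i(\eta q)$ when $y_t=0$ and $y_t=1$.
Flipping $y_t$ moves each total score by at most $1$, so $w^0\ge e^{-\beta\eta}w^1\ge(1-\beta\eta)w^1$.
By the chain rule,
\begin{equation}\label{eq:sign}
\frac{u'(r)}{2\eta}
= p(1-r)\,w^1-(1-p)r\,w^0
\le \bigl(p-r+\beta\eta(1-p)r\bigr)\,w^1
\le (p-r+\beta\eta)\,w^1 .
\end{equation}
In the same way, $w^1\ge(1-\beta\eta)w^0$ gives $u'(r)/(2\eta)\ge(p-r-\beta\eta)\,w^0$.
\end{proof}

\begin{theorem}\label{thm:truthful}
If $F$ satisfies Condition~\ref{cond:slope}, then $M_{F,\eta}$ is $\beta\eta$-approximately truthful for every $\eta>0$.
\end{theorem}
\begin{proof}
If $|r_{it}-p_{it}|>\beta\eta$, move $r_{it}$ toward $p_{it}$ until the distance equals $\beta\eta$.
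By Lemma~\ref{lem:sign} this strictly increases $u$, whatever the other reports and outcomes are.
Forecaster $i$ regards the other outcomes as independent of $y_t$, so her utility is the average of $u$ over them.
Hence the new report strictly dominates the old one.

For existence, fix any $R_{-i}$.
Utility is continuous in $r_i\in[0,1]^m$, so some report maximizes it, and that report is undominated.
\end{proof}

\section{Optimal Event Complexity}

\subsection{Upper bound}\label{sec:upper}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $0<\eta\le\epsilon/18$.
Then $M^*_\eta$ is $2\eta$-approximately truthful, and it is $(\epsilon,\delta)$-accurate whenever
\[ m\ge\frac{2\log(n/\delta)}{\eta\,\epsilon}. \]
In particular, $\eta=\epsilon/18$ gives $m^*\le\lceil 36\log(n/\delta)/\epsilon^2\rceil$.
\end{theorem}
\begin{proof}
Approximate truthfulness follows from Lemma~\ref{lem:mw} and Theorem~\ref{thm:truthful}.
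Fix undominated reports, a most accurate forecaster $i$, and any $j$ with $a_j<a_i-\epsilon$.
Under $\vec y\sim\vec\theta$, the differences $X_t=S(r_{jt},y_t)-S(r_{it},y_t)$ are independent and lie in $[-1,1]$.
By~\eqref{eq:score}, $\E X_t=(r_{it}-\theta_t)^2-(r_{jt}-\theta_t)^2$.
Reports are within $2\eta$ of beliefs, so replacing them by beliefs changes each square by at most $4\eta$.
Thus
\[ \sum_t\E X_t\le m(a_j-a_i+8\eta)\le -m(\epsilon-8\eta). \]
Keeping only the $i$th term of the denominator gives $M^*_\eta(R,\vec y)_j\le e^{\eta(q_j-q_i)}=\prod_t e^{\eta X_t}$.
By independence, and since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\Pr[j\text{ wins}]
\le\prod_t\E e^{\eta X_t}
\le\prod_t\bigl(1+\eta\E X_t+\eta^2\bigr)
\le e^{-\eta m(\epsilon-9\eta)}
\le e^{-\eta m\epsilon/2}
\le\frac{\delta}{n}.
\]
Summing over the fewer than $n$ choices of $j$ completes the proof.
\end{proof}

Theorem~\ref{thm:main} contains~\cite[Theorem~4]{fgtw}: it allows every $\eta\le\epsilon/40$, and for each such $\eta$ it guarantees closer reports and needs fewer events.
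At $\eta=\epsilon/40$ it gives $m^*\le\lceil80\log(n/\delta)/\epsilon^2\rceil$, which is below the bound $200\log(2n/\delta)/\epsilon^2$ stated there.

\subsection{Lower bound}\label{sec:lower}

The rate $\log(n)/\epsilon^2$ cannot be improved, even if the beliefs are known.
This is proved in~\cite[Theorem~5]{fgtw} by a reduction from PAC learning.
We keep their hypercube of forecasters and skip the reduction by applying Assouad's method~\cite{assouad} to it directly.

\begin{theorem}\label{thm:lower}
Let $\epsilon\le1/16$.
Suppose a rule sees the beliefs and the outcomes of $m\ge1$ events and, for all beliefs and all $\vec\theta$, selects an $\epsilon$-optimal forecaster with probability at least $7/8$.
Then $m>\lfloor\log_2n\rfloor\cdot\lfloor1/(256\epsilon^2)\rfloor$.
\end{theorem}
\begin{proof}
Call the two factors $d$ and $k$, and suppose $m\le dk$.
Split the events into $d$ blocks, possibly empty, of size at most $k$.
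Label the forecasters by vectors in $\{0,1\}^d$, using every label.
A forecaster with label $v$ has belief $v_b$ throughout block $b$.
Draw $s\in\{0,1\}^d$ uniformly, and set $\theta_t=\frac12+4\epsilon(2s_b-1)$ on block $b$.
Let $H$ be the fraction of events in blocks where the winner's label differs from $s$.
The winner's accuracy falls short of the best by $8\epsilon H$, so $\Pr[H>\frac18]\le\frac18$ and hence $\E H\le\frac78\cdot\frac18+\frac18<\frac14$.

Now fix all of $s$ except $s_b$, and let $\mu_0,\mu_1$ be the two possible laws of $\vec y$.
The quantity $\rho=\sum_{\vec y}\sqrt{\mu_0(\vec y)\mu_1(\vec y)}$ factors over events, which gives $\rho^2\ge(1-64\epsilon^2)^k\ge\frac34$.
By Cauchy--Schwarz, the total variation distance between $\mu_0$ and $\mu_1$ is at most $\sqrt{1-\rho^2}\le\frac12$.
Any guess of $s_b$, including the $b$th bit of the winner's label, is therefore wrong with probability at least $\frac14$.
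This holds for every $b$, so $\E H\ge\frac14$, a contradiction.
\end{proof}

\section{FTRL and No-Regret Learning}\label{sec:online}

\subsection{General regularizers}

Follow the Regularized Leader (FTRL), with a strictly convex regularizer $\R$ on $\Delta_n$, takes $F(x)$ to be the maximizer of $\pi\cdot x-\R(\pi)$.
Equivalently, $F=\nabla C$ for the convex conjugate $C$ of $\R$, and so $w_i=\partial_i^2C$.
Frongillo et al.\ assume that $C$ is three times differentiable, that $\partial_i^2C\ge\alpha|\partial_i^3C|$, and that $\log\partial_i^2C$ is $\beta$-Lipschitz in $\|\cdot\|_\infty$.
They conclude $(\beta+1)\eta$-approximate truthfulness for $\eta<\min(\alpha/2,1/\beta)$~\cite[Theorem~3]{fgtw}.

Their last assumption is exactly Condition~\ref{cond:slope}.
Theorem~\ref{thm:truthful} therefore implies their result, with no hypothesis on third derivatives and no restriction on $\eta$.

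\subsection{Regret against beliefs}

The same holds for online learning from strategic experts~\cite{roughgarden,freeman}, in the non-myopic model of~\cite[\S~6]{fgtw}.
Events arrive over $T$ rounds, and in round $s$ the learner follows an expert drawn from $\pi^s$, the output of $M_{F,\eta}$ on the first $s-1$ events.
In round $t$, expert $i$ plans her remaining reports and submits the first one.
She values a plan by the expectation of $\sum_{s=t+1}^{T+1}c_{it}^s\pi^s_i$ under her beliefs, given the history, where the constants $c_{it}^s\ge0$ are not all zero.
A plan is undominated if no other plan does strictly better against every fixed sequence of opposing reports.
Regret is measured against beliefs:
\[ \Reg=\max_i\sum_{t=1}^T S(p_{it},y_t)-\sum_{t=1}^T\sum_{i=1}^n\pi^t_i\,S(r_{it},y_t). \]

\begin{theorem}\label{thm:regret}
Let $\R$ be $1$-strongly convex in $\|\cdot\|_1$, let $D=\max\R-\min\R$, and suppose its FTRL map $F$ is differentiable and satisfies Condition~\ref{cond:slope}.
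If all plans are undominated, then for every $\eta>0$ and every $T$,
\[ \Reg\le D/\eta+(2\beta+1)\eta T. \]
\end{theorem}
\begin{proof}
Suppose a plan made in round $t$ has $|r_{it}-p_{it}|>\beta\eta$.
Move this entry as in the proof of Theorem~\ref{thm:truthful}.
By Lemma~\ref{lem:sign}, the expectation of $\pi^s_i$ strictly increases for every $s>t$, so the plan was dominated.
Hence all submitted reports are within $\beta\eta$ of beliefs, and $S(p_{it},y_t)\le S(r_{it},y_t)+2\beta\eta$.
It remains to add the standard guarantee for FTRL~\cite[Theorem~2.11]{shalev}: for such an $\R$ and any sequence of score vectors in $[0,1]^n$, the learner's total score is at least the best expert's minus $D/\eta+\eta T$.
\end{proof}

At $\eta=\sqrt{D/(2(\beta+2)T)}$ this implies the bound $2\sqrt{2(\beta+2)DT}$ of~\cite[Theorem~6]{fgtw}.
For Multiplicative Weights, where $\R$ is negative entropy, $D=\log n$, and $\beta=2$, the best choice of $\eta$ gives $\Reg\le2\sqrt{5T\log n}$.

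\section{Discussion}

We end with three remarks.

\paragraph{Why one derivative suffices.}
Equation~\eqref{eq:sign} says that a forecaster is pulled toward her belief after it has been reweighted by $w^0$ and $w^1$.
She resembles a strategic voter, who conditions on being pivotal~\cite{austen}.
Under Condition~\ref{cond:slope}, being pivotal reveals little about any one event.
This is true at every report, optimal or not, so the overall shape of her utility does not matter.

\paragraph{Constants.}
We chose the estimate in~\eqref{eq:sign} for brevity.
For $0<p<r<1$, the equality there shows that $u'(r)<0$ as soon as the log-odds of $r$ exceed those of $p$ by more than $\beta\eta$.
If $p<r$ and either $p=0$ or $r=1$, then $u'(r)<0$ outright.
The log-odds function has slope at least $4$, and the case $r<p$ is symmetric, so Theorem~\ref{thm:truthful} holds with $\beta\eta/4$.
The $9\eta$ in the proof of Theorem~\ref{thm:main} then becomes $3\eta$, and $\eta=\epsilon/6$ yields $m^*\le\lceil12\log(n/\delta)/\epsilon^2\rceil$.

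\paragraph{Exact truthfulness.}
Our argument does not address the question in~\cite{fgtw} of whether an exactly truthful mechanism can achieve the optimal event complexity.
For progress on exact truthfulness in the online setting, see Komiyama, Mehta, and Mortazavi~\cite{komiyama}.

\end{document}
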